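\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vecl}{\operatorname{vecl}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Matrix-free inversion of the generalized Fisher transformation
with independent Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The generalized Fisher transformation parametrizes an $n\times n$
correlation matrix $C$ by the off-diagonal part $Z$ of $\log C$, and its use is
limited by the cost of finding the missing diagonal $x^{\ast}$. We show that, for
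well-conditioned matrices, simulation and likelihood ratios do not require an
accurate value of $x^{\ast}$. Given a bound $\kappa$ on the condition number of
$C$, and in exact arithmetic, we generate a vector within total variation
$\epsilon$ of $\N(x^{\ast},\delta^{2}I)$ from
$\delta^{-2}\operatorname{poly}\{\kappa,\log(n/\delta\epsilon)\}$ products of $Z$
with vectors. From it we obtain draws from $\N(0,C)$, and unbiased estimates of
Gaussian log-likelihood ratios, to the same accuracy in total variation. For fixed
$\kappa$, a draw costs a polylogarithmic number of products, which is nearly linear
time for dense, sparse, and Toeplitz $Z$. By contrast, computing $x^{\ast}$ to a
small constant Euclidean error takes order $n$ products in the worst case. The
proof introduces a diagonal estimator with independent Gaussian errors and a
version of the delta method whose error is exponentially small. The polynomial
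factors are large, and the results are theoretical.
\end{abstract}

\section{Introduction}\label{sec:intro}

A non-singular $n\times n$ correlation matrix is determined by the below-diagonal
elements of its logarithm, $\gamma(C)=\vecl(\log C)$, and every $z\in\R^{d}$,
$d=n(n-1)/2$, arises in this way \citep{AH21}. Models can therefore be specified
for $z$ without constraints, as in multivariate stochastic volatility
\citep{CFY25} and entropic covariance models \citep{Zwiernik25}. The price is the
inverse map. With $A[x]=A[x;z]$ the symmetric matrix that has below-diagonal
elements $z$ and diagonal $x$, one must find the solution $x^{\ast}$ of
$\diag(e^{A[x]})=\one$ before $C=e^{A[x^{\ast}]}$ can be used.

\citet{AH26} solve this equation with a few eigendecompositions, each of cost
$O(n^{3})$. They leave open what a matrix-free method can achieve on large
structured problems, where products with $Z=A[0]$ are cheap. They also identify
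the obstacle: the diagonal of $e^{A[x]}$ must either be computed one column at a
time or be estimated with random probes. \citet{Lindsey23} takes the second route
for the same equation, which also arises in entropically regularized semidefinite
programming, and \citet{CL25} prove dimension-independent convergence of the
average residual for a stochastic gradient method. Such guarantees are too weak
for statistical use. An error of size $\delta$ in every coordinate of $x$ moves
the Gaussian model by a Kullback--Leibler divergence of order $n\delta^{2}$, and
the usual diagonal estimator \citep{BKS07} needs order $\delta^{-2}$ probes, which
is optimal for matrices accessed by products \citep{Amsel24}. Indeed, any method
that computes $x^{\ast}$ to a small constant Euclidean error needs order $n$
products with $Z$ on some well-conditioned inputs (Proposition~\ref{prop:lower}).

We avoid this barrier by controlling the distribution of the error instead of
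making the error small. Let $\kappa$ be a known bound on the condition number of
$C$. Theorem~\ref{thm:main} produces a vector whose law is within $\epsilon$ of
$\N(x^{\ast},\delta^{2}I)$ in total variation, using
$\delta^{-2}\operatorname{poly}\{\kappa,\log(n/\delta\epsilon)\}$ products with
$Z$. An error with this law can be absorbed into the randomness of the model
itself. Theorem~\ref{thm:sim} thereby draws from $\N(0,C)$, to total variation
$\epsilon$, with $\operatorname{poly}\{\kappa,\log(n/\epsilon)\}$ products.
Theorem~\ref{thm:lr} estimates the Gaussian log-likelihood ratio of two parameter
values when the bound $\kappa$ holds on the segment joining them. Up to the same
total variation error the estimate is unbiased, and under a fourth-moment
condition on the data its mean squared error has a bound free of $n$. For fixed
$\kappa$ and up to logarithmic factors, one draw or one ratio of fixed accuracy
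takes time $n^{2}$ for arbitrary $z$, time $n$ for Toeplitz $Z$, and time $n$ plus
the number of nonzero elements for sparse $Z$. No decay or locality of $Z$ is
assumed.

The proof rests on two results that do not involve correlation matrices.
Theorem~\ref{thm:diag} estimates the diagonal of an arbitrary matrix with errors
that are independent and Gaussian, up to an exponentially small total variation.
It represents a determinant by auxiliary Gaussian fields, an idea from lattice
field theory that is closest to the multiboson method of \citet{Luscher94}.
Theorem~\ref{thm:delta} carries small Gaussian errors through a stable nonlinear
computation, enlarging them by little more than the norm of its Jacobian.
\citet{LBP25} showed how to turn a scalar Gaussian observation with mean $a$ into
one with mean $\phi(a)$, at a polylogarithmic loss in variance, and applied this
coordinate by coordinate. We need maps that couple all coordinates, and a loss
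small enough to be repeated at every step of an iteration. The scalar ingredient
is the rejection scheme described by \citet{CCDR26}, and related Gaussian
corrections are used for log-concave sampling by \citet{CCLZ26}. For an explicitly
given covariance matrix, \citet{SCA13} showed that a few probes retain nearly all
the efficiency of the Gaussian score. The difficulty here is that the covariance
matrix is defined implicitly by $n$ nonlinear equations.

\section{A diagonal estimator with independent Gaussian errors}\label{sec:diag}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{F}$ for the
Frobenius norm, and $\circ$ for the elementwise product. Scalar functions act on
vectors elementwise. The operator $\diag$ maps a matrix to its diagonal and a
vector to a diagonal matrix. The letter $c$, whose value may change, and the
constants in $O(\cdot)$ are universal, and $n\geq2$. A random vector is
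\emph{within $\epsilon$} of a distribution if the total variation distance is at
most $\epsilon$. By Pinsker's inequality, the distance between $\N(a,\Sigma)$ and
$\N(\tilde a,\tilde\Sigma)$ is
\begin{equation}\label{eq:tv}
O\big(\|\Sigma^{-1/2}(\tilde a-a)\|
+\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|_{F}\big).
\end{equation}
Arithmetic is exact, and elementary functions, the normal distribution function,
and draws from standard scalar distributions have unit cost. A Gaussian vector with
covariance $s^{2}I$ can be given any larger scalar covariance by adding noise,
which we do without comment.

Fix an integer $m\geq2$, which governs the precision. Let $S$ be the $m\times m$
companion matrix with first row $\{(-1)^{r-1}/r!\}_{r=1}^{m}$, ones on the
subdiagonal, and zeros elsewhere. Then $\|S\|\leq2$ and
$\det(I-tS)=\sum_{r=0}^{m}(-t)^{r}/r!$. Hence the power series
$\sum_{r\geq1}t^{r}\tr(S^{r})/r=-\log\det(I-tS)$ agrees with $t$ through order
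$m$, that is,
\begin{equation}\label{eq:S}
\tr S=1,\qquad \tr S^{r}=0\quad(2\leq r\leq m).
\end{equation}
Let $h$ be the Taylor polynomial of degree $m$ of $(1+t)^{-1/2}$. Given an
$n\times n$ matrix $M$, a \emph{sweep} maps $w\in\R^{n}$ to $w^{+}$ as follows.
Draw $G\in\R^{n\times m}$ and $\xi\in\R^{n}$ with independent standard normal
elements, and put
\begin{equation}\label{eq:neumann}
\Phi_{0}=G,\qquad \Psi_{j}=M\Phi_{j}S,\qquad \Phi_{j+1}=G+\diag(w)\Psi_{j},
\end{equation}
\begin{equation}\label{eq:sweep}
p=\diag(\Psi_{m}\Phi_{m}'),\qquad q=\diag(\Psi_{m}\Psi_{m}'),\qquad
w^{+}=p\circ h(q)^{2}+\xi\circ h(q).
\end{equation}

\begin{theorem}\label{thm:diag}
There is a universal $c_{0}>0$ such that, if $\|M\|\leq c_{0}/m$, the result of
$m$ sweeps started at $w=0$ is within $(nm)^{c}e^{-m}$ of $\N\{\diag(M),I\}$.
Consequently, for $\|M\|\leq1$ and $\delta,\epsilon\in(0,1]$, a vector within
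$\epsilon$ of $\N\{\diag(M),\delta^{2}I\}$ can be generated from
$O\{\delta^{-2}\log^{5}(n/\delta\epsilon)\}$ products with $M$.
\end{theorem}

\begin{proof}
Put $\mu=c_{0}/m$ and $\mathcal W=[-3\sqrt m,3\sqrt m]^{n}$. For $w\in\mathcal W$
and small $c_{0}$, the linear map $T_{w}\Phi=\diag(w)M\Phi S$ on $\R^{n\times m}$
has norm at most $1/8$. Consider the density
\[
\pi(w,\Phi)\propto\exp\big(-\tfrac12\|w\|^{2}-\tfrac12\|\Phi-T_{w}\Phi\|_{F}^{2}\big)
\quad\text{on }\mathcal W\times\R^{n\times m}.
\]
Integrating out $\Phi$ produces the factor $\det(I-T_{w})^{-1}$, and by
\eqref{eq:S},
\[
-\log\det(I-T_{w})=\sum_{r\geq1}\frac{\tr[\{\diag(w)M\}^{r}]\,\tr S^{r}}{r}
=w'\diag(M)+O(nm8^{-m}).
\]
The law $\N\{\diag(M),I\}$ has mass $O(ne^{-2m})$ outside $\mathcal W$, so the
$w$-marginal of $\pi$ is within $O(nme^{-m})$ of it.

Under $\pi$, the field $\Phi$ given $w$ is distributed as
$\Phi_{\infty}=(I-T_{w})^{-1}G$, the limit in \eqref{eq:neumann}. Given $\Phi$,
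the $w_{i}$ are independent $\N\{p_{i}/(1+q_{i}),1/(1+q_{i})\}$ conditioned on
$w\in\mathcal W$, where $p$ and $q$ are formed from $\Phi$ and $M\Phi S$. A step
of the Gibbs sampler for $\pi$ is therefore a sweep that uses $\Phi_{\infty}$,
$\Psi_{\infty}$, and $(1+q)^{-1/2}$, with $\xi$ redrawn if
$w^{+}\notin\mathcal W$.

Call $(G,\xi)$ \emph{regular} for $w\in\mathcal W$ if
$\|\xi\|_{\infty}\leq2\sqrt m$ and, for $j\leq m$ and $j=\infty$, the rows of
$\Phi_{j}$ have norm at most $6\sqrt m$ and those of $\Psi_{j}$ have norm at most
$12\mu\sqrt m$. For fixed $w$ these rows are centred Gaussian vectors in $\R^{m}$
with covariances at most $4I$ and $16\mu^{2}I$, so regularity fails with
probability $O(nme^{-2m})$. When it holds, $|p_{i}|\leq72\mu m\leq1$ and
$q_{i}\leq144\mu^{2}m\leq1/8$. Since $|h|\leq1$ and $|h'|\leq1$ on $[0,1/8]$, the
sweep and the Gibbs step then both land in $\mathcal W$ without redrawing, and
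they differ by $O(\sqrt n\,m8^{-m})$.

Suppose that $(G,\xi)$ is regular for both $w$ and $\tilde w$. From
\[
\Phi_{j+1}-\tilde\Phi_{j+1}
=\diag(w-\tilde w)\Psi_{j}+T_{\tilde w}(\Phi_{j}-\tilde\Phi_{j})
\]
we get $\|\Phi_{m}-\tilde\Phi_{m}\|_{F}\leq24\mu\sqrt m\|w-\tilde w\|$, and
$\|\Psi_{m}-\tilde\Psi_{m}\|_{F}$ is at most $2\mu$ times this bound. The row
bounds give $\|p-\tilde p\|=O(\mu^{2}m)\|w-\tilde w\|$ and
$\|q-\tilde q\|=O(\mu^{3}m)\|w-\tilde w\|$. Hence, for small $c_{0}$,
\begin{equation}\label{eq:contract}
\|w^{+}-\tilde w^{+}\|\leq\|p-\tilde p\|+4\sqrt m\|q-\tilde q\|
\leq\tfrac18\|w-\tilde w\|.
\end{equation}
The same calculation with derivatives in place of differences shows that
$\|\partial w^{+}/\partial w'\|\leq1/8$ whenever $(G,\xi)$ is regular for $w$.

Now run the sweeps from zero and the Gibbs sampler from $\pi$ with the same
variables $(G,\xi)$. Outside an event of probability $O(nm^{2}e^{-2m})$, all of
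them are regular for both chains. By \eqref{eq:contract}, the chains are then at
distance $O(\sqrt n\,m8^{-m})$ after $m-1$ steps. Given everything but the last
$\xi$, the two final vectors are Gaussian, apart from a conditioning event of
probability $1-O(ne^{-2m})$. Their means and standard deviations differ by at most
$(nm)^{c}8^{-m}$, and the standard deviations exceed $1/2$. The first claim
follows from \eqref{eq:tv}.

For the second claim, apply the first to $\mu M$, divide by $\mu$, and average
$\lceil(\mu\delta)^{-2}\rceil$ independent runs. Each run uses $O(m^{3})$
products, and $m=O\{\log(n/\delta\epsilon)\}$ suffices.
\end{proof}

\section{Propagation of Gaussian errors}\label{sec:delta}

If $\hat a\sim\N(a,\delta^{2}I)$ and $F$ is nonlinear, each coordinate of
$F(\hat a)$ typically has a bias of order $\delta^{2}$. In $n$ dimensions this is
visible unless $\delta$ is small compared with $n^{-1/2}$. We now replace
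$F(\hat a)$ by a randomized map for which a polylogarithmically small $\delta$
suffices. The scalar step is the first-order rejection sampler of
\citet[Section~3.1]{CCDR26}, whose short proof we include.

\begin{lemma}\label{lem:scalar}
From $3m^{2}$ independent copies of a random variable $X$ with
$|X|\leq1/(4\sqrt m)$, one can generate in $O(m^{2})$ operations a variable within
$O(me^{-m})$ of $\N(\E X,1)$.
\end{lemma}

\begin{proof}
Draw $y\sim\N(0,1)$ and a Poisson variable $J$ with mean one. If
$|y|\leq2\sqrt m$, accept $y$ with probability $\prod_{j=1}^{J}(1/2+yX_{j})$,
using fresh copies $X_{j}$. Given $y$, this probability averages to
$\exp(y\E X-1/2)$. An accepted value is therefore $\N(\E X,1)$ conditioned on
$|y|\leq2\sqrt m$, an event of probability $1-O(e^{-m})$. Each trial succeeds with
probability at least $1/3$, and $J>m$ has probability $O(e^{-m})$. Allow $3m$
trials with at most $m$ copies each.
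\end{proof}

Call $\phi:\R\to\R$ \emph{$K$-admissible} if it is the convolution
$\psi\ast\N(0,s^{2})$ for some $s\geq1/K$ and some $\psi$ with $|\psi''|\leq K$.
We require that $\phi'$ and the Gaussian convolutions of $\psi$ can be evaluated
at unit cost. The identity and the square are $2$-admissible. A \emph{program} of
size $K$ and width $N$ is a composition $F=F_{T}\circ\cdots\circ F_{1}$,
$T\leq K$, of maps between spaces of dimension at most $N$. Each step $F_{t}$ is
either affine or applies a $K$-admissible function to each coordinate, not
necessarily the same one. For an input $a_{0}$, let $a_{t}=F_{t}(a_{t-1})$, let
$J_{t}$ be the Jacobian of $F_{t}$ at $a_{t-1}$, and put
$P_{t,s}=J_{t}\cdots J_{s+1}$. The program is \emph{$K$-stable at $a_{0}$} if
$\|P_{t,s}\|\leq K$ for $0\leq s\leq t\leq T$.

\begin{theorem}\label{thm:delta}
There is a universal $c\geq2$ such that the following holds for $K\geq2$,
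$1/K\leq\rho\leq2K$, and $0<\delta\leq(Km)^{-c}$. For every program $F$ of size
$K$ and width $N$ there is a randomized map, not depending on $a_{0}$, that turns
a draw from $\N(a_{0},\delta^{2}I)$ into a vector within $N(Km)^{c}e^{-m}$ of
\[
\N\{F(a_{0}),\rho^{2}\delta^{2}I\}
\]
whenever $F$ is $K$-stable at $a_{0}$ and $\|P_{T,0}\|\leq\rho-1/K$. It uses at
most $(Km)^{c}$ products with the matrices of the affine steps or their
transposes, and $N(Km)^{c}$ other operations.
\end{theorem}

\begin{proof}
Put $\theta=1/(18K^{6})$. Each nonlinear step will reveal an auxiliary vector,
called its anchor. We construct $\hat a_{t}$ so that, given the anchors revealed
so far, $\hat a_{t}\sim\N(a_{t},\delta^{2}\Sigma_{t})$ up to errors that are
summed at the end. Here $\Sigma_{0}=I$. An affine step is applied directly, so
that $\Sigma_{t}=\hat J_{t}\Sigma_{t-1}\hat J_{t}'$ with $\hat J_{t}=J_{t}$. A
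nonlinear step will give
\begin{equation}\label{eq:kalman}
\Sigma_{t}=(1+\theta)\hat J_{t}\Sigma_{t-1}\hat J_{t}'+\theta I,\qquad
\|\hat J_{t}-J_{t}\|\leq\theta,
\end{equation}
with $\hat J_{t}$ a known diagonal matrix.

We first record the consequences of these recursions. They deliver a product with
$\Sigma_{t}$, or an exact draw from $\N(0,\Sigma_{t})$, from $O(t)$ products with
the $\hat J_{s}$ and $\hat J_{s}'$. With
$\hat P_{t,s}=\hat J_{t}\cdots\hat J_{s+1}$, the identity
$\hat P_{t,s}-P_{t,s}=\sum_{r=s+1}^{t}P_{t,r}(\hat J_{r}-J_{r})\hat P_{r-1,s}$
and induction give $\|\hat P_{t,s}\|\leq2K$ and
$\|\hat P_{t,s}-P_{t,s}\|\leq2K^{3}\theta$. Therefore
\begin{equation}\label{eq:sigma}
\|\Sigma_{t}\|\leq e^{K\theta}\big\{(\|P_{t,0}\|+2K^{3}\theta)^{2}+4K^{3}\theta\big\}
\leq\|P_{t,0}\|^{2}+\frac{1}{2K^{2}}\leq2K^{2}.
\end{equation}
A covariance $\Sigma\preceq(1-\eta)s^{2}I$ can be raised to $s^{2}I$ by adding
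$s(I-\Sigma/s^{2})^{1/2}\xi$ with $\xi$ standard normal. By \eqref{eq:tv},
truncating the binomial series of the square root after
$O[\{m+\log(1/\eta)\}/\eta]$ terms causes an error $O(\sqrt Ne^{-m})$. We call
this operation whitening.

Consider a nonlinear step with coordinate functions $\phi_{i}$, and write
$a=a_{t-1}$ and $\Sigma=\Sigma_{t-1}$. Draw $\zeta\sim\N(0,\delta^{2}\Sigma)$. The
vectors
\begin{equation}\label{eq:split}
u=\hat a_{t-1}+\theta^{1/2}\zeta,\qquad v=\hat a_{t-1}-\theta^{-1/2}\zeta
\end{equation}
are independent, with mean $a$ and covariances $(1+\theta)\delta^{2}\Sigma$ and
$(1+1/\theta)\delta^{2}\Sigma$. Put $k=3m^{2}$ and
$\sigma^{2}=8(k+1)K^{2}\delta^{2}/\theta$. By \eqref{eq:sigma} we can whiten $v$,
with $\eta=1/2$, to covariance $\sigma^{2}I/(k+1)$. If $\xi^{0},\ldots,\xi^{k}$
are independent standard normal vectors with average $\bar\xi$, then
\begin{equation}\label{eq:clone}
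v^{j}=v+\sigma(\xi^{j}-\bar\xi)\qquad(j=0,\ldots,k)
\end{equation}
are independent $\N(a,\sigma^{2}I)$ and independent of $u$.

The anchor is $v^{0}$. Condition on it, and discard the event
$\|v^{0}-a\|_{\infty}>2\sigma\sqrt m$, which has probability $O(Ne^{-2m})$. Since
$\sigma/\delta$ is bounded by a polynomial in $K$ and $m$, a large enough $c$
ensures that
\[
2K\sigma\sqrt m\leq\theta,\qquad K\sigma^{2}\leq\theta^{1/2}\delta/(36m^{3/2}).
\]
Let $\hat J_{t}$ be the Jacobian of $F_{t}$ at $v^{0}$. The first inequality gives
$\|\hat J_{t}-J_{t}\|\leq\theta$ and $\sigma<1/K$.

It remains to estimate the remainder $r=F_{t}(a)-F_{t}(v^{0})-\hat J_{t}(a-v^{0})$.
For $\phi_{i}=\psi_{i}\ast\N(0,s_{i}^{2})$ put
$\tilde\phi_{i}=\psi_{i}\ast\N(0,s_{i}^{2}-\sigma^{2})$. Then
$\E\tilde\phi_{i}(v_{i}^{j})=\phi_{i}(a_{i})$ for $j\geq1$, and
$|\tilde\phi_{i}-\phi_{i}|\leq K\sigma^{2}/2$. The variables
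\[
X_{ij}=\{\tilde\phi_{i}(v_{i}^{j})-\phi_{i}(v_{i}^{0})
-\phi_{i}'(v_{i}^{0})(v_{i}^{j}-v_{i}^{0})\}/(\theta^{1/2}\delta)
\qquad(j=1,\ldots,k)
\]
are conditionally independent over both $i$ and $j$, with mean
$r_{i}/(\theta^{1/2}\delta)$. Writing $v_{i}^{j}=a_{i}+\sigma\xi$ with $\xi$
standard normal, Taylor's theorem gives $|X_{ij}|\leq(\xi^{2}+5m)/(36m^{3/2})$.
This is at most $1/(4\sqrt m)$ unless $\xi^{2}>4m$, so clipping $X_{ij}$ at that
level changes its mean by $O(e^{-m})$. Lemma~\ref{lem:scalar}, applied
independently to each coordinate, now yields a vector $\hat r$ that is within
$O(Nme^{-m})$ of $\N(r,\theta\delta^{2}I)$ and independent of $u$. Thus
\[
\hat a_{t}=F_{t}(v^{0})+\hat J_{t}(u-v^{0})+\hat r
\]
is conditionally Gaussian with mean $a_{t}$ and covariance
$\delta^{2}\Sigma_{t}$, with $\Sigma_{t}$ as in \eqref{eq:kalman}.

Finally, \eqref{eq:sigma} gives $\|\Sigma_{T}\|\leq\rho^{2}-1/(2K^{2})$, so
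$\hat a_{T}$ can be whitened to covariance $\rho^{2}\delta^{2}I$ with
$\eta=1/(8K^{4})$. The resulting conditional law does not depend on the anchors.
Summing the errors and costs over at most $K$ steps completes the proof.
\end{proof}

The splittings \eqref{eq:split} and \eqref{eq:clone} are forms of Gaussian cloning
\citep{BBH18}, and $\tilde\phi_{i}$ is the classical unbiased estimator of a
function of a normal mean \citep{Stefanski89}. The large variance inflation in
\eqref{eq:clone} is harmless because it affects only a remainder of order
$\delta^{2}$. Stability is needed only at the true input, and the choice $\rho=2K$
is always allowed.

\section{The algorithm}\label{sec:algorithm}

Let $g(x)=\diag(e^{A[x]})-\one$ and
$\mathcal D_{A}(V)=\int_{0}^{1}e^{sA}Ve^{(1-s)A}ds$. We use the following facts
from \citet[Theorems~1 and~2]{AH26}. The function $g$ has a unique zero
$x^{\ast}(z)$, which is analytic in $z$. Its Jacobian $H(x)$ is symmetric, and
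\begin{equation}\label{eq:H}
H(x)v=\diag[\mathcal D_{A[x]}\{\diag(v)\}],\qquad
\lambda_{\min}(e^{A[x]})I\preceq H(x)\preceq\lambda_{\max}(e^{A[x]})I.
\end{equation}

Suppose that a number $\kappa\geq\max\{e,\cond(C)\}$ is known, and put
$R=\log\kappa$. The eigenvalues of $\log C$ lie in an interval of length $R$ that
contains zero and every $x_{i}^{\ast}$. Hence $\|\log C\|$,
$\|x^{\ast}\|_{\infty}$, and $\|Z\|$ are at most $R$. With $\alpha=\kappa^{-4}$
and $\eta=\kappa^{-8}$, \eqref{eq:H} gives
\begin{equation}\label{eq:B}
0\preceq I-\alpha H(x)\preceq(1-\eta)I\qquad\text{for }\|x\|_{\infty}\leq3R.
\end{equation}

From now on $m\geq\log(n\kappa)$. We call a quantity \emph{moderate} if it is at
most $(\kappa m)^{c}$, and \emph{negligible} if it is at most
$(n\kappa m)^{c}e^{-m}$. We say that a distribution \emph{can be drawn} if a vector
within negligible distance of it can be generated from a moderate number of
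products with $Z$ and a moderate multiple of $n$ other operations. Exponentials of
matrices of norm $O(R)$, and their derivatives, are always evaluated through
Taylor polynomials of degree $O(m)$. The resulting error is negligible, and by
\eqref{eq:tv} so is its effect on the distributions below.

Let $\chi$ be the projection onto $[-2R,2R]$ convolved with $\N\{0,1/(2m)\}$.
Splitting this variance in half shows that $\chi$ is $2\sqrt m$-admissible. Also
$|\chi|\leq2R$, $0\leq\chi'\leq1$, and $|\chi(t)-t|\leq e^{-m}$ for $|t|\leq R$.
By \eqref{eq:B}, the deterministic iteration
\begin{equation}\label{eq:iter}
x_{0}=0,\qquad x_{t+1}=\chi\{x_{t}-\alpha g(x_{t})\}
\end{equation}
satisfies $\|x_{t+1}-x^{\ast}\|\leq(1-\eta)\|x_{t}-x^{\ast}\|+\sqrt ne^{-m}$, so
its error is negligible after $\lceil m/\eta\rceil$ steps.

The algorithm never learns $x_{t}$. It holds a single draw from
$\N(x_{t},\delta^{2}I)$ and converts it into a draw from
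$\N(x_{t+1},\delta^{2}I)$. The contraction in \eqref{eq:B} makes room for the
noise that each step adds. We expand $g$ about a known anchor $x^{0}$ with
$\|x^{0}\|_{\infty}\leq3R$:
\begin{equation}\label{eq:expand}
x-\alpha g(x)=\{x^{0}-\alpha g(x^{0})\}+B(x-x^{0})-\alpha r,
\end{equation}
where $B=I-\alpha H(x^{0})$ and $r=g(x)-g(x^{0})-H(x^{0})(x-x^{0})$. If $v$ is a
known vector with moderate elements and $1/s$ is moderate, then
\begin{equation}\label{eq:oracle}
\N\{g(x^{0}),s^{2}I\}\quad\text{and}\quad\N(Bv,s^{2}I)\quad\text{can be drawn.}
\end{equation}
This is Theorem~\ref{thm:diag} for the matrices $e^{A[x^{0}]}$ and
$\mathcal D_{A[x^{0}]}\{\diag(v)\}$, which have moderate norm. The next lemma
supplies the noise that restores a scalar covariance after multiplication by $B$.

\begin{lemma}\label{lem:comp}
With $\lambda=1-\eta/2$, the distribution $\N(0,\lambda^{2}I-B^{2})$ can be drawn.
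\end{lemma}

\begin{proof}
Put $\beta=1-3\eta/4$, $\tilde B=B/\beta$, $k=\lceil4m/\eta\rceil$, and
$s^{2}=\eta/(8k)$. Then $\|\tilde B\|\leq1-\eta/4$ and
$\lambda^{2}-\beta^{2}\geq\eta/4$. On the closed unit disc, the polynomial
\[
\lambda^{2}-\beta^{2}t^{2}-s^{2}\sum_{j<k}t^{2j}
\]
has positive real part and modulus at most three. It therefore has an analytic
square root $b(t)=\sum_{j}b_{j}t^{j}$, with real coefficients $|b_{j}|\leq2$ that
can be computed recursively. Draw $\xi\sim\N(0,I)$, set $V_{k}=b_{k}\xi$, and use
\eqref{eq:oracle} to form
\[
V_{j}=b_{j}\xi+\tilde BV_{j+1}+s\zeta_{j}\qquad(j=k-1,\ldots,0),
\]
where the $\zeta_{j}$ are independent standard normal vectors. Each $V_{j}$ is
centred Gaussian with a covariance of moderate norm, so its elements are moderate
outside a negligible event, as \eqref{eq:oracle} requires. The covariance of
$V_{0}$ is $(\sum_{j\leq k}b_{j}\tilde B^{j})^{2}+s^{2}\sum_{j<k}\tilde B^{2j}$.
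Replacing the first sum by $b(\tilde B)$ changes it negligibly and gives exactly
$\lambda^{2}I-B^{2}\succeq(\eta/4)I$. Apply \eqref{eq:tv}.
\end{proof}

For the remainder $r$ we run the sweeps of Section~\ref{sec:diag} inside
Theorem~\ref{thm:delta}. A computation made of affine operations and elementwise
products is a program: keep all variables in the state, write
$u\circ v=\{(u+v)^{2}-(u-v)^{2}\}/4$, and select the output in the last step.
Suppose that it has a moderate number of vector variables. It is then stable with
a moderate constant if a perturbation of any variable, at any moment, changes every
later variable to first order by at most a moderate multiple of its norm. We
simply call such a computation stable. The chain rule gives three criteria.
\begin{itemize}\itemsep1pt
\item[(a)] An affine operation of moderate norm is stable, and so is the product
of two vectors with moderate elements.
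\item[(b)] A bounded number of stable computations in sequence is stable.
\item[(c)] A loop with a moderate number of passes and a stable body is stable if
the Jacobians of the loop variable with respect to its previous value have
products of moderate norm over all ranges of consecutive passes.
\end{itemize}
For (c), a perturbation enters the loop variable with moderate gain in each pass,
is carried forward by those products, and reaches the variables inside a later
pass with moderate gain.

\begin{lemma}\label{lem:rem}
There is a moderate $K_{1}$ with the following property. Let $\sigma\leq1/K_{1}$
and $\|x-x^{0}\|_{\infty}\leq2\sigma\sqrt m$. Given $x^{0}$ and one draw $x^{1}$
from $\N(x,\sigma^{2}I)$, but not $x$, the distribution
$\N(r,K_{1}^{2}\sigma^{4}I)$ can be drawn.
\end{lemma}

\begin{proof}
Write $A_{0}=A[x^{0}]$. For $0<\tau\leq1$ and $a\in\R^{n}$ let
\[
\mathcal A(a)=\begin{pmatrix}
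A_{0}&\diag(a)&0\\ 0&A_{0}&\diag(a)\\ 0&0&A_{0}+\tau\diag(a)\end{pmatrix},
\]
an augmented matrix in the manner of \citet{VanLoan78}. Put $V=\tau\diag(a)$. The
upper right block of $\mathcal A(a)^{j}$, multiplied by $\tau^{2}$, is
$\sum A_{0}^{j_{1}}VA_{0}^{j_{2}}V(A_{0}+V)^{j_{3}}$, summed over
$j_{1}+j_{2}+j_{3}=j-2$. These are the terms of $(A_{0}+V)^{j}$ that contain $V$
at least twice. The upper right block of $e^{\mathcal A(a)}$ is therefore
\[
\tau^{-2}\{e^{A_{0}+V}-e^{A_{0}}-\mathcal D_{A_{0}}(V)\},
\]
whose diagonal is $r/\tau^{2}$ at $a=(x-x^{0})/\tau$. If $\|a\|_{\infty}\leq1$,
then $\|\mathcal A(a)\|\leq6R$. Put $\nu=c_{0}/(m\kappa^{6})$, and let $M(a)$ be
$\nu$ times the upper right block of the Taylor polynomial of
$e^{\mathcal A(a)}$, so that $\|M(a)\|\leq c_{0}/m$. Let $F_{\omega}(a)$ be the
result of $m$ sweeps with the matrix $M(a)$, where $\omega$ collects their
Gaussian variables. For fixed $\omega$ this is a program in $a$.

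We claim that, for each fixed $a$ with $\|a\|_{\infty}\leq1$, it is stable at $a$
outside a negligible set of $\omega$, uniformly in $\tau$ and $x^{0}$. As in the
proof of Theorem~\ref{thm:diag}, we may assume that every sweep is regular, so
that $w\in\mathcal W$ throughout. Products with $M(a)$ are evaluated by Horner's
rule, $Y\leftarrow Y_{0}+\mathcal A(a)Y/j$. Given the input $w$ of a sweep, every
such $Y$ and every $\Phi_{j}$ and $\Psi_{j}$ is a linear function of the fresh
matrix $G$, with moderate operator norm. All their elements are thus moderate
outside a negligible event. By regularity, so are those of the variables in
\eqref{eq:sweep}, and (a) applies to every operation.

There are four kinds of loop, nested to depth three. In Horner's rule for the
exponential, a product of $j$ consecutive Jacobians has norm at most
$(6R)^{j}/j!\leq\kappa^{6}$. In \eqref{eq:neumann} the Jacobian is $T_{w}$, in
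Horner's rule for $h(q)$ it is $\diag(q)$, and in the loop over sweeps it is
$\partial w^{+}/\partial w'$. These three have norm at most $1/8$. By (b) and (c),
$F_{\omega}$ has size $K$ and is $K$-stable at $a$, for a moderate $K$ that does
not depend on $\tau$.

Let $\delta_{1}=(Km)^{-c}$ be the threshold in Theorem~\ref{thm:delta}, and put
$K_{1}=2/(\nu\delta_{1}^{2})$ and $\tau=\sigma/\delta_{1}\leq1$. Then
$a=(x-x^{0})/\tau$ satisfies $\|a\|_{\infty}\leq2\delta_{1}\sqrt m\leq1$, and
$(x^{1}-x^{0})/\tau\sim\N(a,\delta_{1}^{2}I)$. Draw $\omega$ independently and
apply Theorem~\ref{thm:delta} to $F_{\omega}$ with $\rho=2K$. Given $\omega$, the
output is $\N\{F_{\omega}(a),4K^{2}\delta_{1}^{2}I\}$ up to a negligible error.
Averaging over $\omega$ and using Theorem~\ref{thm:diag}, its law is within
negligible distance of $\N\{\nu r/\tau^{2},(1+4K^{2}\delta_{1}^{2})I\}$. After
multiplication by $\tau^{2}/\nu$, the mean is $r$ and the standard deviation is at
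most $2\tau^{2}/\nu=K_{1}\sigma^{2}$.
\end{proof}

Put $\theta=\eta/16$ and $\sigma^{2}=2(1+1/\theta)\delta_{0}^{2}$, and choose the
working noise level $\delta_{0}$ so that
\begin{equation}\label{eq:delta0}
\sigma\leq1/K_{1},\qquad 2\sigma\sqrt m\leq1,\qquad
K_{1}\sigma^{2}\leq\theta^{1/2}\delta_{0},
\end{equation}
and so that $\delta_{0}$ is below the threshold of Theorem~\ref{thm:delta} for
$K=\max(2\sqrt m,4/\eta)$. Because $K_{1}$ does not depend on $\delta_{0}$, and
$\sigma^{2}$ is quadratic in $\delta_{0}$, this is possible with $1/\delta_{0}$
moderate.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Inversion with Gaussian errors.} Draw $\hat x\sim\N(0,\delta_{0}^{2}I)$,
repeat the following steps $\lceil m/\eta\rceil$ times with fresh randomness, and
return $\hat x$.
\begin{enumerate}\itemsep1pt
\item By \eqref{eq:split} and \eqref{eq:clone}, split $\hat x$ into independent
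vectors $u$, $x^{0}$, $x^{1}$ with the same mean as $\hat x$ and covariances
$(1+\theta)\delta_{0}^{2}I$, $\sigma^{2}I$, $\sigma^{2}I$.
\item By \eqref{eq:oracle}, draw
$y_{1}\sim\N\{x^{0}-\alpha g(x^{0}),\theta\delta_{0}^{2}I\}$ and
$y_{2}\sim\N\{B(u-x^{0}),\theta\delta_{0}^{2}I\}$.
\item By Lemma~\ref{lem:comp}, draw
$y_{3}\sim\N\{0,(1+\theta)\delta_{0}^{2}(\lambda^{2}I-B^{2})\}$.
\item By Lemma~\ref{lem:rem}, use $x^{1}$ to draw
$y_{4}\sim\N(-\alpha r,\theta\delta_{0}^{2}I)$.
\item Raise the covariance of $y_{1}+y_{2}+y_{3}+y_{4}$ to
$(1-\eta/2)\delta_{0}^{2}I$. Apply Theorem~\ref{thm:delta} to the one-step program
$\chi$ with $\rho=(1-\eta/2)^{-1/2}$, and call the result $\hat x$.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{thm:main}
Let $C=\gamma^{-1}(z)$, let $\kappa\geq\max\{e,\cond(C)\}$ be known, and let
$\delta,\epsilon\in(0,1]$. A vector within $\epsilon$ of
$\N\{x^{\ast}(z),\delta^{2}I\}$ can be generated from at most
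\[
\delta^{-2}\{\kappa\log(n/\delta\epsilon)\}^{c}
\]
products with $Z$ and $n$ times as many other operations.
\end{theorem}

\begin{proof}
Suppose that a round starts with $\hat x\sim\N(x,\delta_{0}^{2}I)$, where
$x=x_{t}$ is given by \eqref{eq:iter}, so that $\|x\|_{\infty}\leq2R$. Outside a
negligible event, $\|x^{0}-x\|_{\infty}\leq2\sigma\sqrt m\leq R$. Condition on
such an $x^{0}$. The elements of $u-x^{0}$ are moderate outside another negligible
event, so by \eqref{eq:delta0} all the draws in steps 2 to 4 are available. Here
and in Lemma~\ref{lem:comp}, the algorithm stops with an arbitrary output if an
argument $v$ of \eqref{eq:oracle} exceeds its moderate bound.

Given $x^{0}$, the four vectors $y_{i}$ are independent, and averaging over $u$
gives
\[
y_{2}\sim\N\big[B(x-x^{0}),\ \delta_{0}^{2}\{(1+\theta)B^{2}+\theta I\}\big].
\]
By \eqref{eq:expand}, their sum is Gaussian with mean $x-\alpha g(x)$ and
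covariance
\[
\{(1+\theta)\lambda^{2}+3\theta\}\delta_{0}^{2}I
\preceq(1-3\eta/4+4\theta)\delta_{0}^{2}I=(1-\eta/2)\delta_{0}^{2}I.
\]
This law does not depend on $x^{0}$. In step 5 the Jacobian of $\chi$ has norm at
most one, and $\rho\geq1+\eta/4$, so Theorem~\ref{thm:delta} applies. The round
therefore ends with $\hat x\sim\N(x_{t+1},\delta_{0}^{2}I)$, up to a negligible
error.

Total variation errors add over the moderate number of rounds. The final iterate
of \eqref{eq:iter} is at negligible distance from $x^{\ast}$, so by \eqref{eq:tv}
the distribution $\N(x^{\ast},\delta_{0}^{2}I)$ can be drawn. Average
$\lceil\delta_{0}^{2}/\delta^{2}\rceil$ independent runs, and take $m$ to be a
sufficiently large constant multiple of $\log(n\kappa/\delta\epsilon)$.
\end{proof}

In particular,
$\|\hat x-x^{\ast}\|_{\infty}\leq\delta\{2\log(2n/\epsilon)\}^{1/2}$ with
probability at least $1-2\epsilon$, and the same bound holds for
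$\|A[\hat x]-\log C\|$.

\section{Simulation and likelihood ratios}\label{sec:applications}

The inversion error can now be hidden inside the noise that the model already
contains.

\begin{theorem}\label{thm:sim}
Let $C=\gamma^{-1}(z)$, let $\kappa\geq\max\{e,\cond(C)\}$ be known, and let
$\epsilon\in(0,1]$. A vector within $\epsilon$ of $\N(0,C)$ can be generated from
at most $\{\kappa\log(n/\epsilon)\}^{c}$ products with $Z$ and $n$ times as many
other operations.
\end{theorem}

\begin{proof}
Put $s^{2}=1/(4\kappa)$. Let $Q(x)$ be the approximation to
$e^{A[x]/2}(I-s^{2}e^{-A[x]})^{1/2}$ in which the two exponentials and the
binomial series are truncated at degree $O(m)$. Since $\|s^{2}C^{-1}\|\leq1/4$,
the matrix $Q(x^{\ast})Q(x^{\ast})'+s^{2}I$ differs negligibly from $C$.

Draw $\xi\sim\N(0,I)$, and evaluate $F_{\xi}(x)=Q(x)\xi$ by nested applications of
Horner's rule. At $x=x^{\ast}$, every product multiplies $x^{\ast}$ by a linear
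function of $\xi$ of moderate operator norm, so both factors have moderate
elements outside a negligible event. Products of loop Jacobians have norm at most
$\kappa$ for the exponentials and at most one for the binomial series. By (a) to
(c), $F_{\xi}$ has size $K$ and is $K$-stable at $x^{\ast}$ for a moderate $K$.

Take $\delta=\min\{(Km)^{-c},s/(2K)\}$, and draw from $\N(x^{\ast},\delta^{2}I)$
by Theorem~\ref{thm:main}, independently of $\xi$. Theorem~\ref{thm:delta} with
$\rho=2K$ then gives a draw from $\N\{Q(x^{\ast})\xi,s^{2}I\}$. Its unconditional
law is $\N\{0,Q(x^{\ast})Q(x^{\ast})'+s^{2}I\}$. All errors are negligible, and
$m=O\{\log(n\kappa/\epsilon)\}$ suffices.
\end{proof}

Let $\mathcal L(z;y)=-\frac12\log\det C-\frac12y'C^{-1}y$, with
$C=\gamma^{-1}(z)$, be the Gaussian log-likelihood. To measure the accuracy of an
estimate, we assume that the observation $y$ satisfies, for some $\varsigma$,
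\begin{equation}\label{eq:moment}
\E\{y'Vy-\tr(VC)\}^{2}\leq\varsigma^{2}\|V\|_{F}^{2}
\qquad\text{for all }V\in\R^{n\times n}.
\end{equation}
For $y\sim\N(0,\Sigma)$ this holds with
$\varsigma^{2}=2\|\Sigma\|^{2}+\|\Sigma-C\|_{F}^{2}$.

\begin{theorem}\label{thm:lr}
Let $z,u\in\R^{d}$ and $\delta,\epsilon\in(0,1]$, and suppose that a known
$\kappa\geq e$ bounds $\cond\{\gamma^{-1}(z+tu)\}$ for $0\leq t\leq1$. Put
$\Lambda=\mathcal L(z+u;y)-\mathcal L(z;y)$. There is a randomized estimator
$\hat\Lambda$ such that
\begin{itemize}\itemsep1pt
\item[(i)] $\E(\hat\Lambda\mid y)=\Lambda$ for every $y$;
\item[(ii)] under \eqref{eq:moment},
$\E(\hat\Lambda-\Lambda)^{2}\leq\delta^{2}\|u\|^{2}(1+\varsigma^{2}+\|u\|^{2})$;
\item[(iii)] for every $y$, a variable within $\epsilon$ of the conditional law of
$\hat\Lambda$ can be generated from at most
$\delta^{-2}\{\kappa\log(n/\delta\epsilon)\}^{c}$ products with $Z$ and
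$U=A[0;u]$, and $n$ times as many other operations.
\end{itemize}
\end{theorem}

\begin{proof}
Write $C_{t}=\gamma^{-1}(z+tu)$ and $A=\log C_{t}$, and let $H$ be the Jacobian
\eqref{eq:H} at the corresponding solution. Differentiating $\diag(C_{t})=\one$
gives
\begin{equation}\label{eq:tangent}
dA/dt=U+\diag(p),\qquad p=-H^{-1}\diag\{\mathcal D_{A}(U)\}.
\end{equation}
Since $\|\mathcal D_{A}(V)\|_{F}\leq\kappa\|V\|_{F}$, $\|H^{-1}\|\leq\kappa$, and
$\|U\|_{F}^{2}=2\|u\|^{2}$, it follows that $\|C_{t}-C\|_{F}\leq3\kappa^{3}\|u\|$.
The matrix $Q=\mathcal D_{-A}\{U+\diag(p)\}$ equals $-dC_{t}^{-1}/dt$, so
\[
\Lambda=\frac12\int_{0}^{1}\{y'Qy-\tr(QC_{t})\}\,dt.
\]

Fix $t$. We construct an unbiased estimator of $Q$, with independent randomness in
every factor. Let $\hat A_{j}=A[\hat x_{j};z+tu]$, where
$\hat x_{j}\sim\N\{x^{\ast}(z+tu),I\}$. Then $\E\hat A_{j}=A$ and
$\E\hat A_{j}^{2}=A^{2}+I\preceq2R^{2}I$. For $|s|\leq1$ and $J$ Poisson with mean
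$R$, the matrix $\hat E(s)=\kappa\prod_{j=1}^{J}(s\hat A_{j}/R)$ has mean
$e^{sA}$. Both $\E\hat E'\hat E$ and $\E\hat E\hat E'$ are at most
$\kappa^{2}\E(2^{J})I=\kappa^{3}I$. With $s$ uniform on $[0,1]$ and $\zeta$ a
vector of independent random signs, put
\[
\hat{\mathcal D}_{\pm}(V)=\hat E(\pm s)\,V\,\hat E\{\pm(1-s)\},\qquad
\hat b(V)=\zeta\circ\{\hat{\mathcal D}_{+}(V)\zeta\}.
\]
These are unbiased for $\mathcal D_{\pm A}(V)$ and $\diag\{\mathcal D_{A}(V)\}$,
and their squared Frobenius norms have mean at most $\kappa^{6}\|V\|_{F}^{2}$.

The random linear map $\hat Hv=\hat b\{\diag(v)\}$ has mean
$H\succeq\kappa^{-1}I$. With $\vartheta=\kappa^{-8}/2$, it therefore satisfies
$\E\|(I-\kappa^{-7}\hat H)v\|^{2}\leq(1-2\vartheta)\|v\|^{2}$. Let $L$ equal
$j\geq0$ with probability $\vartheta(1-\vartheta)^{j}$. Random truncation of the
Neumann series for $H^{-1}$, a standard device \citep{Lyne15}, gives
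\[
\hat p=-\frac{\kappa^{-7}}{\vartheta(1-\vartheta)^{L}}
\prod_{j=1}^{L}(I-\kappa^{-7}\hat H_{j})\,\hat b(U),
\]
with $\E\hat p=p$ and
\[
\E\|\hat p\|^{2}\leq\frac{\kappa^{-8}\|U\|_{F}^{2}}{\vartheta}
\sum_{j\geq0}\Big(\frac{1-2\vartheta}{1-\vartheta}\Big)^{j}
\leq4\kappa^{8}\|U\|_{F}^{2}.
\]
Thus $\hat Q=\hat{\mathcal D}_{-}\{U+\diag(\hat p)\}$ has mean $Q$, and
$\E\|\hat Q\|_{F}^{2}\leq10\kappa^{14}\|u\|^{2}$.

Now draw $t$ uniformly and, given $t$, draw $\hat Q$ and an independent
$\tilde y\sim\N(0,C_{t})$. Then $X=(y'\hat Qy-\tilde y'\hat Q\tilde y)/2$ has
conditional mean $\Lambda$ given $y$. Write
\[
2X=\{y'\hat Qy-\tr(\hat QC)\}+\tr\{\hat Q(C-C_{t})\}
+\{\tr(\hat QC_{t})-\tilde y'\hat Q\tilde y\}.
\]
Bounding the three terms conditionally on $t$ and $\hat Q$ gives
\[
\E X^{2}\leq\tfrac34(\varsigma^{2}+9\kappa^{6}\|u\|^{2}+2\kappa^{2})\,
\E\|\hat Q\|_{F}^{2}
\leq70\kappa^{20}\|u\|^{2}(1+\varsigma^{2}+\|u\|^{2}).
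\]
The average $\hat\Lambda$ of $\lceil70\kappa^{20}/\delta^{2}\rceil$ conditionally
independent copies of $X$ satisfies (i) and (ii).

For (iii), the random matrices above are only ever applied to vectors. Within one
copy of $X$, all Poisson and geometric variables are moderate outside a negligible
event, on which we stop. The vectors $\hat x_{j}$ and $\tilde y$ can be drawn by
Theorems~\ref{thm:main} and~\ref{thm:sim}. Taking
$m=O\{\log(n\kappa/\delta\epsilon)\}$ makes the sum of the errors at most
$\epsilon$.
\end{proof}

Consider a dynamic model in which $y_{t}$, given the past, is
$\N\{0,\gamma^{-1}(z_{t})\}$, and an alternative with parameters $z_{t}+u_{t}$.
Suppose that both sequences are determined by the past, are available without
inversion, and satisfy the bound $\kappa$ of Theorem~\ref{thm:lr}. Independent
estimates at each date add up to an unbiased estimate of the full log-likelihood
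ratio, with mean squared error at most
\[
\delta^{2}\sum_{t}\E\{\|u_{t}\|^{2}(1+2\kappa^{2}+\|u_{t}\|^{2})\}.
\]
For local alternatives, where $\sum_{t}\|u_{t}\|^{2}$ is bounded by a constant,
the root mean squared error is of order $\kappa\delta$, whatever the dimension and
the number of dates.

\section{A lower bound for computing the diagonal}\label{sec:lower}

For bounded $\kappa$ and $\|x\|_{\infty}$, the Kullback--Leibler divergence
between $\N(0,e^{A[x]})$ and $\N(0,C)$ is of order $\|x-x^{\ast}\|^{2}$. A method
that first computes an approximate inverse and then treats it as exact thus needs
a small Euclidean error. The following bound, an analogue for $x^{\ast}$ of that
of \citet{Amsel24}, shows that this is exponentially more expensive than the draw
in Theorem~\ref{thm:sim}.

\begin{proposition}\label{prop:lower}
There is a universal $c_{\ast}>0$ such that, for all large $n$, the output
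$\hat x$ of any randomized algorithm that uses at most $n/5$ adaptively chosen
products with $Z$, and no other access to $z$, satisfies
$\E\|\hat x-x^{\ast}(z)\|^{2}\geq c_{\ast}$ for some $z$ with
$\cond\{\gamma^{-1}(z)\}\leq e$.
\end{proposition}

\begin{proof}
Fix a small $a<1/12$, and draw $z\sim\N\{0,(a^{2}/n)I\}$. By the standard norm
bound for Gaussian symmetric matrices, the convex set
$\mathcal K=\{z:\|Z\|\leq3a\}$ has a complement of exponentially small
probability. Let $z\in\mathcal K$ and $A=A[x^{\ast}]$. Whenever $\|A\|\leq1$, we
have $1+x_{i}^{\ast}\leq(e^{A})_{ii}=1\leq1+x_{i}^{\ast}+\|A\|^{2}$. This excludes
$\|x^{\ast}\|_{\infty}=3a$, because $3a>36a^{2}$. By continuity along the segment
from $0$ to $z$, we conclude that $\|x^{\ast}\|_{\infty}<3a$, $\|A\|\leq6a$, and
$\cond(C)\leq e$.

In \eqref{eq:tangent} we now have $H=I+O(a)$ and, since $U$ has zero diagonal,
$\diag\{\mathcal D_{A}(U)\}=\diag(ZU)+O(a^{2}\|u\|)$. Hence
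$x^{\ast}(z)=-\frac12\diag(Z^{2})+r(z)$, where $r$ is $O(a^{2})$-Lipschitz on
$\mathcal K$. Extend $r$ to $\R^{d}$ by composing it with the projection onto
$\mathcal K$. The Gaussian Poincar\'e inequality, applied to each of the $n$
coordinates, gives $\E\|r-\E r\|^{2}=O(a^{6})$.

The products reveal at most $n^{2}/5$ linear functionals of $z$. Given their
values and the algorithm's random seed, $z$ is Gaussian with covariance
$(a^{2}/n)\Pi$, where $\Pi$ is an orthogonal projection with
$\tr\Pi\geq d-n^{2}/5\geq n^{2}/4$. Write $(Z^{2})_{ii}=z'\Pi_{i}z$, where the
$\Pi_{i}$ are coordinate projections of rank $n-1$ with $\sum_{i}\Pi_{i}=2I$. The
conditional variances of these $n$ quadratic forms sum to at least
\[
\frac{2a^{4}}{n^{2}}\sum_{i}\|\Pi\Pi_{i}\Pi\|_{F}^{2}
\geq\frac{2a^{4}}{n^{3}}\sum_{i}\{\tr(\Pi\Pi_{i})\}^{2}
\geq\frac{2a^{4}}{n^{4}}(2\tr\Pi)^{2}\geq\frac{a^{4}}{2}.
\]
Every estimator of $-\frac12\diag(Z^{2})+r(z)$ therefore has root mean squared
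error at least $a^{2}/\sqrt8-O(a^{3})\geq a^{2}/4$ for small $a$. We may assume
that $\hat x\in[-1,1]^{n}$, and then the complement of $\mathcal K$ contributes
$o(1)$ to the mean squared error. Some $z\in\mathcal K$ has mean squared error at
least $a^{4}/32$.
\end{proof}

Taking $\delta^{2}=c_{\ast}/(2n)$ and $\epsilon=n^{-2}$ shows that the exponent of
$\delta$ in Theorem~\ref{thm:main} cannot be improved.

\section{Discussion}\label{sec:discussion}

For well-conditioned matrices, the implicit diagonal raises the cost of simulation
and of likelihood ratios only by a polylogarithmic factor over that of a product
with $Z$. This is consistent with Proposition~\ref{prop:lower} because the
algorithms never hold an accurate value of $x^{\ast}$. Each noisy copy is used
once, and only its distribution is accurate.

The results have three limitations. First, the exponents hidden in $c$ are large,
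the analysis assumes exact arithmetic, and we report no experiments. We make no
claim of an advantage over the algorithm of \citet{AH26} at the dimensions they
study. Second, the cost is polynomial in the condition number, so the bounds give
no gain when a pervasive factor makes $\lambda_{\max}(C)$ proportional to $n$.
Whether a few large eigenvalues can be treated separately is open. Third,
Theorem~\ref{thm:lr} takes the parameters as given, and it does not cover
score-driven recursions in which $z_{t+1}$ depends on $\gamma^{-1}(z_{t})$.
Theorem~\ref{thm:delta} suggests carrying Gaussian errors through the filter as
well, but this would require stability bounds that we have not established.

\end{document}
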